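# Look-Ahead Restart Densities for Lagged Filters: Higher-Order Accuracy and the Lyapunov Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A lagged filter keeps only its last $L$ time steps and restarts from a user-specified density $\mu$. In the existing error bound, $\mu$ affects only the constant. We show that it can improve the rate when it is allowed to depend on the observations inside the window.

For transition densities and likelihoods bounded above and below, we recursively construct a random mixture $\mu$ of $N$ transition densities whose root mean square total variation error is at most $(C/N)^{L/2}$. The bound is uniform in time and in the data, and needs no smoothness. For even $L$, no such mixture has a better order over this class. For stationary ergodic data, a variant has exponential rate in $L$ at least $\lambda_1-\lambda_{N+1}$, where the $\lambda_j$ are the Lyapunov exponents of the unnormalised filter. Averaging over the randomisation squares both bounds.

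For nondegenerate models with more than $N$ but finitely many states and continuous observations, $\lambda_1-\lambda_{N+1}$ is optimal among all $(N-1)$-parameter Lipschitz families. Any rule in such a family that ignores the window has rate exactly $\lambda_1-\lambda_2$.

The construction uses exact window integrals, and we claim no saving in running time. The case $N=1$ needs only sampling. For it we prove a dimension-free squared bound in a class of fully interacting, strongly log-concave models.

**Keywords**: Filtering, Lag Approximations, Lyapunov Exponents, Recombination.

## 1 Introduction

Let $(X_n)_{n\ge0}$ be a Markov chain on a standard Borel space $\mathsf X$, with transition density $f(x,z)$. Given the chain, the observations $Y_n$ are independent with densities $g(X_n,\cdot)$. The filter $\pi_n$ is the law of $X_n$ given $X_0=x_0$ and $Y_{1:n}=y_{1:n}$. Ruzayqat et al. [1] fix a lag $L$, put $p=n-L$, and apply sequential Monte Carlo (SMC) to the lagged filter

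$$
\hat\pi_n(x_n)\propto\int \mu_p(x_{p+1})\,g(x_{p+1},y_{p+1})\prod_{t=p+2}^{n}f(x_{t-1},x_t)\,g(x_t,y_t)\;dx_{p+1:n-1}. \tag{1}
$$

We call $\mu_p$ the *restart density* and $\|\hat\pi_n-\pi_n\|$ the *lag error*. The predictor $\mu_p=\pi_pf$ would make (1) exact. The experiments of [1] use Kalman and ensemble Kalman predictors, and [1, Proposition 3.2] bounds the lag error by

$$
C\,\|\mu_p-\pi_pf\|\,\rho^L,\qquad \rho<1. \tag{2}
$$

In (2) the rate belongs to the model, and the user controls only the constant. This article asks whether that is unavoidable. **Can the restart density improve the rate, and what is the best rate for a restart density of a given size?**

Our starting point is that $\mu_p$ is first needed at time $p+L$. It may therefore depend on $y_{p+1:p+L}$ at no cost in delay. We call a rule *blind* if it uses only $y_{1:p}$ and independent randomness, as all the choices in [1] do.

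Fixed-lag approximations are usually analysed through forgetting [2,3], whose exact rate is governed by the gap $\lambda_1-\lambda_2$ between the top two Lyapunov exponents [4]. Future observations are used in block sampling and look-ahead SMC [5,6]. Twisted particle filters [7] use the leading eigenfunction of the operator products that we study. We use the next $N-1$ directions as well.

The ingredients of the construction have a history. Reducing a measure to few atoms while preserving integrals is recombination [8], and its unbiased form is the cube method [9]. Preserving leading eigenfunctions is the idea of the kernel quadrature in [10]. With one atom, our scheme is the practical filter of Polson, Stroud and Müller [11], without parameter learning, or the windowed sampler of [12]. We know of no earlier bound in which the lag multiplies the order in $N$, and of no earlier characterisation of the best lag error by higher Lyapunov exponents.

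The contributions are as follows.

- For $f,g$ bounded above and below, we construct $N$-component restart densities with lag error at most $(C/N)^{L/2}$. The order is sharp for even $L$. For stationary ergodic data, a variant has rate at least $\lambda_1-\lambda_{N+1}$. The bias of the averaged filter obeys the squared bounds.
- For nondegenerate finite-state models with continuous observations, we prove matching lower bounds. Within an $(N-1)$-parameter family, $N$ less than the number of states, no rule beats $\lambda_1-\lambda_{N+1}$, and blind rules have rate exactly $\lambda_1-\lambda_2$.
- Applied blockwise, the upper bounds are dimension-free for the models of [1]. For $N=1$ we also treat fully interacting models with strongly log-concave window posteriors and a Lipschitz log transition density.

Section 2 describes the construction and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

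#### Notation

We identify a measure with its density, and $\|\cdot\|$ is total variation distance. Put $Q_t(x,z)=f(x,z)g(z,y_t)$ and $Q_{p,q}=Q_{p+1}\cdots Q_q$, and let

$$
\Phi_{p,q}(\nu)=\frac{\nu Q_{p,q}}{\nu Q_{p,q}1}.
$$

Thus $\pi_n=\Phi_{0,n}(\delta_{x_0})$. The singular values of an operator on $L^2(dx)$ are $\sigma_1\ge\sigma_2\ge\cdots$, and

$$
r_k(p,q)=\frac{\sigma_{k+1}(Q_{p,q})}{\sigma_1(Q_{p,q})}\quad(p<q),\qquad r_k(p,p)=1 .
$$

The symbol $\mathbb E$ averages over the algorithm's randomness, with the data fixed. The probability $\mathbb P$ includes the data. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

## 2 A Look-Ahead Restart

### 2.1 Objective

We seek $\mu_p=\nu_pf$, where $\nu_p$ is a probability measure with at most $N$ atoms. Then (1) reads $\hat\pi_n=\Phi_{p,n}(\nu_p)$. The construction must be recursive: $\nu_p$ may use only $\nu_{p-1}$ and $y_{p:p+L}$. In particular it has no access to $\pi_p$.

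### 2.2 The Sequence of Restart Densities

Give $X_{p-1}$ the prior $\nu_{p-1}$ and condition on $y_{p:p+L}$. Let $\bar\nu_p$ and $\eta_p$ be the resulting laws of $X_p$ and $X_{p+L}$. With $P_p(x,\cdot)=\Phi_{p,p+L}(\delta_x)$,

$$
\eta_p=\bar\nu_pP_p=\Phi_{p-1,p+L}(\nu_{p-1}).
$$

Under (A1) below, $P_p:L^2(\eta_p)\to L^2(\bar\nu_p)$ is a Hilbert–Schmidt operator of norm one. Its singular value decomposition gives, for $\bar\nu_p$-almost every $x$,

$$
\frac{P_p(x,z)}{\eta_p(z)}=\sum_{j\ge1}h_j(x)v_j(z)\quad\text{in }L^2(\eta_p). \tag{3}
$$

Here the $v_j$ are orthonormal and $h_1=v_1=1$. The $h_j$ are orthogonal in $L^2(\bar\nu_p)$, with norms $1=\tau_1\ge\tau_2\ge\cdots$. We set $h_j=0$ beyond the rank. The numbers $\tau_2,\tau_3,\dots$ are the canonical correlations between the two ends of the window.

We replace $\bar\nu_p$ by a few atoms that preserve the first $k$ of the $h_j$.

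**Lemma 2.1.** *Let $w_0$ be a probability measure with finite support, let $1\le k\le N$, and let $h_1=1,h_2,\dots,h_k$ be functions. There is a random probability measure $w$, on at most $N$ of the atoms of $w_0$, such that*

$$
\mathbb Ew=w_0,\qquad w(h_j)=w_0(h_j)\ \ (j\le k),\qquad \operatorname{Var}w(h)\le\vartheta\,w_0(h^2)\ \text{ for every }h .
$$

*Here $\vartheta=352/N$ if $N\ge64k$, and $\vartheta=1$ otherwise.*

The proof is in Appendix A. All choices in the algorithm are understood to be made measurably.

### 2.3 Algorithm

> **Algorithm 1: Lagged filter with look-ahead restart**
>
> Input: the lag $L$, and integers $k\le N$ and $M$. Set $\nu_0=\delta_{x_0}$. At each time $n>L$, with $p=n-L$:
>
> 1. Let $w_0$ be the empirical measure of $M$ independent draws from $\bar\nu_p$. If $\mathsf X$ is finite one may take $w_0=\bar\nu_p$, which we denote by $M=\infty$.
> 2. Obtain $w$ from Lemma 2.1, applied to $h_1,\dots,h_k$ from (3).
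> 3. Set $\nu_p(dx)\propto w(dx)/Q_{p,p+L}1(x)$ and $\mu_p=\nu_pf$.

Step 3 removes the likelihood of the window, so that it is not counted twice. It gives

$$
\hat\pi_n=\Phi_{p,n}(\nu_p)=wP_p. \tag{4}
$$

Only the $N$ atoms, their weights and the window of observations are carried forward.

When $N=M=k=1$, the algorithm draws one state from $\bar\nu_p$ and freezes it. No singular functions or weights are needed. This differs from the choice $\mu_p=f(x_p,\cdot)$ discussed in [1, Section 2.2], where $x_p$ continues to be reweighted by later data.

## 3 Theoretical Results

### 3.1 Error Analysis for the Look-Ahead Restart

**(A1)** The reference measure $dx$ is a probability measure, and $\kappa^{-1}\le f,g\le\kappa$ for some $\kappa>1$.

This is the boundedness condition imposed on each block of coordinates in [1].

**Theorem 3.1.** *Assume (A1). Put $\rho=1-\kappa^{-2}$ and*

$$
\epsilon_p^2=M^{-1}r_1(p,p+L-1)^2+\vartheta\,r_k(p,p+L-1)^2 .
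$$

*There is $C$, depending only on $\kappa$, such that for all data and all $n>L$, Algorithm 1 satisfies*

$$
\big(\mathbb E\|\hat\pi_n-\pi_n\|^2\big)^{1/2}\le C\sum_{p=1}^{n-L}\rho^{\,n-L-p}\epsilon_p,
\qquad
\|\mathbb E\hat\pi_n-\pi_n\|\le C\sum_{p=1}^{n-L}\rho^{\,n-L-p}\epsilon_p^2 .
$$

The first consequence is that each unit of lag adds half an order of convergence in $N$.

**Corollary 3.1.** *Assume (A1). Take $N\ge64$, $k=\lfloor N/64\rfloor$ and $M\ge N^L$. There is $C$, depending only on $\kappa$, such that for all data and all $n>L\ge1$,*

$$
\big(\mathbb E\|\hat\pi_n-\pi_n\|^2\big)^{1/2}\le (C/N)^{L/2},\qquad \|\mathbb E\hat\pi_n-\pi_n\|\le (C/N)^{L}.
$$

At $L=1$ these are the usual Monte Carlo orders. The first order is sharp.

**Proposition 3.1.** *For every $N$ there is a model satisfying (A1) with $\kappa=2$ and with the following property. For every even $L$ and every probability measure $\nu$ with at most $N$ atoms,*

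$$
\|\Phi_{1,L+1}(\nu)-\pi_{L+1}\|\ge\tfrac18(16N)^{-L/2}.
$$

We next fix $N$ and let $L$ grow.

**(A2)** The observations form a stationary ergodic sequence.

Under (A1–2), Kingman's theorem applied to exterior powers shows that

$$
\lambda_j=\lim_{L\to\infty}L^{-1}\log\sigma_j(Q_{0,L})\in[-\infty,\infty)
$$

exists almost surely and is deterministic; see [13]. Set $\gamma_N=\lambda_1-\lambda_{N+1}$. Lemma A.1 gives $\gamma_N\ge\frac12\log(N+1)-3\log\kappa$, so $\gamma_N\to\infty$ in every such model.

**Corollary 3.2.** *Assume (A1–2). Fix $N$ and take $k=N$. Suppose that $M=\infty$, or $L^{-1}\log M\to\infty$, or $N=M=1$. For every $0<\gamma<\gamma_N$ and every sequence $n=n(L)>L$, with probability tending to one as $L\to\infty$,*

$$
\big(\mathbb E\|\hat\pi_n-\pi_n\|^2\big)^{1/2}\le e^{-\gamma L},\qquad \|\mathbb E\hat\pi_n-\pi_n\|\le e^{-2\gamma L}.
$$

These four results are proved in Appendix B.

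### 3.2 Lower Bounds for Arbitrary Restart Densities

**(A3)** We have $\mathsf X=\{1,\dots,s\}$ with the uniform reference measure, and the data come from the model with a stationary hidden chain. The transition matrix $F$ is invertible and all its $2\times2$ minors are nonzero. Given any value of $X_t$, the vector
$$G_t=g(\cdot,Y_t)\Big/\sum_zg(z,Y_t)$$
has a bounded density on the simplex.

Together, (A1) and (A3) imply (A2), and all the $\lambda_j$, $j\le s$, are finite. An *$(N-1)$-parameter family* is a fixed set of probability vectors that is a finite union of Lipschitz images of $[0,1]^{N-1}$. Mixtures of at most $N$ rows of $F$ form such a family. So do discretised Gaussians with parameters in a compact box, with $N=3$.

Write $e(\mu)$ for the lag error at time $n$ when $\mu_p=\mu$.

**Theorem 3.2.** *Assume (A1) and (A3), and let $L\ge2$ and $p=n-L\ge1$. The following hold for all $t>0$, with constants independent of $n$, $L$ and $t$.*

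*i) If $\mu$ is blind, then $e(\mu)\le C\,r_1(p,n)\|\mu-\pi_pf\|$ and*

$$
\mathbb P\big(e(\mu)<t\,r_1(p,n)\|\mu-\pi_pf\|\big)\le Ct^{1/4}.
$$

*ii) If $\mathcal M$ is an $(N-1)$-parameter family with $N<s$, then*

$$
\mathbb P\Big(\inf_{\mu\in\mathcal M}e(\mu)\le t\,r_N(p,n)\Big)\le Ct,\qquad
\mathbb P\Big(\inf_{\mu\in\mathcal M}\|\mu-\pi_pf\|\le t\Big)\le Ct .
$$

Part i) shows that the product form of (2) is unavoidable for blind rules. Part ii) applies even to an oracle that knows $\pi_n$. Combining the upper and lower bounds answers our question in this class.

**Corollary 3.3.** *Assume (A1) and (A3), and let $N<s$ and $n=n(L)>L$. As $L\to\infty$, in probability:*

1. *Every rule with values in an $(N-1)$-parameter family has $-L^{-1}\log e(\mu_p)\le\gamma_N+o(1)$.*
2. *Algorithm 1 with $k=N$ and $M=\infty$ has $-L^{-1}\log e(\mu_p)\to\gamma_N$.*
3. *Every blind rule with values in an $(N-1)$-parameter family has $-L^{-1}\log e(\mu_p)\to\gamma_1$.*

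The proofs are in Appendix C.

### 3.3 High-Dimensional Models

The constant $\kappa$ typically grows exponentially with the dimension $d$, so Theorem 3.1 should be applied blockwise.

**Remark 3.1.** The models of [1, Assumption 3.1] factorise into one block of $m$ coordinates and $d-m$ copies of a scalar model. Under the boundedness condition of [1], each factor satisfies (A1) with $\kappa$ independent of $d$.

Run Algorithm 1 once for the block and once for the scalar model, and take the product of the resulting restart densities. This product has the form and bounds that [1] requires, and the work of building it does not depend on $d$. Corollary 3.1 then bounds the lag error of the block, and of each remaining coordinate, uniformly in $d$ and $n$.

For lag error $\varepsilon$, the choice $L=\mathcal O(|\log\varepsilon|)$ in [1] can thus be replaced by any fixed $L$ with $N=\mathcal O(\varepsilon^{-2/L})$. This is relevant because, as [1] notes, the Markov kernels deteriorate as $L$ grows.

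For one atom we can dispense with the factorisation.

**(A4)** We have $\mathsf X=\mathbb R^d$ with Lebesgue measure, and $\log f$ and $\log g(\cdot,y)$ are $C^2$. For all $p<q$ and all $x_{p:q}$, the Hessian in $x_{p+1:q}$ of
$$-\sum_{t=p+1}^q\log\big[f(x_{t-1},x_t)g(x_t,y_t)\big]$$
has spectrum in $[\alpha,\beta]$, where $\alpha>0$. Also $|\nabla_x\log f(x,z)|\le B\sqrt d$.

**Theorem 3.3.** *Assume (A4) and take $N=M=k=1$. Let*

$$
\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}<\theta<1,\qquad
\alpha_\theta=\frac{\alpha+\beta}{2}-\frac{(\beta-\alpha)(\theta+\theta^{-1})}{4}.
$$

*Then $\alpha_\theta>0$, and for all $n>L\ge1$ the Euclidean Wasserstein distance satisfies*

$$
d^{-1/2}\,W_2(\mathbb E\hat\pi_n,\pi_n)\le\frac{\beta B}{\alpha_\theta^2(1-\theta)}\;\theta^{2L}.
$$

The proof is in Appendix D. Independent, unweighted copies of the algorithm give independent samples from $\mathbb E\hat\pi_n$. Each copy only has to sample window laws whose condition number is at most $\beta/\alpha$.

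Dimension-free forgetting under log-concavity is studied in [14]. The point here is the exponent $2L$. It is a nonlinear counterpart of the fact that Riccati recursions converge at twice the closed-loop rate [15].

## 4 Examples

### 4.1 An Arbitrarily Large Gain from Two Atoms

Let $s\ge3$ and $F_{xz}\propto1+xz+\delta\mathbf 1_{x=z}$. Let $Y_t\in[1,2]^s$ have density $g(x,y)=\frac23y^x$, where $y^x$ is the $x$-th coordinate of $y$. For small $\delta>0$, (A1) and (A3) hold with $\kappa$ independent of $\delta$.

The $2\times2$ minors of $F$ are bounded below by a positive constant, so $\lambda_1+\lambda_2\ge-C$. Since $\sigma_3(F)\le C\delta$, we have $\lambda_1+\lambda_2+\lambda_3\le\log\delta+C$. Also $|\lambda_1|\le C$. Hence

$$
\gamma_1\le C',\qquad \gamma_2\ge\log(1/\delta)-C'.
$$

By Corollary 3.3, two look-ahead atoms beat every blind $(s-2)$-parameter rule by an arbitrarily large factor in the exponent.

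### 4.2 Analytic Noise

Assume (A1) on the circle. Suppose that $f(x,\cdot)$ extends to a bounded analytic function on a strip, uniformly in $x$. Wrapped Gaussian noise added to any measurable drift is an example.

Fourier truncation gives $\sigma_j(f)\le Ce^{-cj}$. Take $k=N$ and $M$ large enough. Lemma A.1(iii) and Theorem 3.1 then bound the root mean square lag error by $C(Ce^{-cN/2})^{L-1}$. For large $N$, the number of atoms and the lag therefore multiply in the exponent.

### 4.3 A Nonlinear Interacting Model

Let $X_n=q(X_{n-1})+W_n$ and $Y_n=X_n+\sigma V_n$. The coordinates of $W_n$ are independent standard logistic, and $V_n$ is standard Gaussian. Suppose that, in operator norm, $\nabla q$ and $\sum_ja_j\nabla^2q^j$ are bounded by $A$ whenever all $|a_j|\le1$. Finite-range maps with bounded first and second derivatives satisfy this with $A$ independent of $d$.

The negative logistic log-density has first derivative in $[-1,1]$ and second derivative in $[0,\frac12]$. So if $\sigma^{-2}>A$, (A4) holds for all data with

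$$
\alpha=\sigma^{-2}-A,\qquad \beta=\sigma^{-2}+A+\tfrac12(1+A)^2,\qquad B=A .
$$

## 5 Discussion

A blind restart density must approximate the predictor without knowing which of its errors will survive the window. A look-ahead restart density can place its errors in the directions that the observed window forgets fastest. This is why the higher Lyapunov exponents appear.

The results have three limitations. First, for $N>1$ Algorithm 1 needs the singular functions of the window and a large temporary sample. Our theorems concern the accuracy of a restart density of given size, not the time needed to find it. Second, optimality of $\gamma_N$ is proved only under (A3). On a continuous space, the positions of the atoms are further parameters and may allow a better rate. Third, we do not claim that the factor two gained by averaging is optimal. Extending Theorem 3.3 to $N>1$ is a natural next problem.

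## Appendix A Technical Results

**Lemma A.1.** *Assume (A1). The constants below depend only on $\kappa$.*

*i) For $p<q<t$, we have $Q_{p,q}(x,z)\asymp\sigma_1(Q_{p,q})$ and $\sigma_1(Q_{p,t})\asymp\sigma_1(Q_{p,q})\sigma_1(Q_{q,t})$.*

*ii) If $p\le p'\le q'\le q$, then $r_k(p,q)\le C\,r_k(p',q')$.*

*iii) Let $\bar\sigma$ be the geometric mean of $\sigma_1(f),\dots,\sigma_{k+1}(f)$. Then*
$$r_k(p,q)\le(\kappa^2\bar\sigma)^{q-p}\le\big(\kappa^3/\sqrt{k+1}\big)^{q-p}.$$

*iv) We have $\|\Phi_{q,n}(\delta_x)-\Phi_{q,n}(\delta_{x'})\|\le\rho^{n-q}$.*

*v) In (3), $\sum_{j>k}\tau_j^2\le C\,r_k(p,p+L-1)^2$.*

*Proof.* i) Changing $x$ alters $Q_{p,q}(x,z)$ by a factor at most $\kappa^2$, and changing $z$ by at most $\kappa^4$. So the kernel and its operator norm are both comparable to its double integral. Composing kernels gives the second claim.

ii) Combine i) with $\sigma_j(ABC)\le\sigma_1(A)\sigma_j(B)\sigma_1(C)$.

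iii) The product of the first $k+1$ singular values is the norm of an exterior power, so it is submultiplicative. Since $\sigma_j(Q_t)\le\kappa\sigma_j(f)$, this gives $\sigma_{k+1}(Q_{p,q})\le(\kappa\bar\sigma)^{q-p}$. Also $\sigma_1(Q_{p,q})\ge\iint Q_{p,q}\ge\kappa^{-(q-p)}$. The arithmetic–geometric mean inequality gives $\bar\sigma^2\le\|f\|_{\rm HS}^2/(k+1)\le\kappa^2/(k+1)$.

iv) Given the data, the chain is Markov with transitions proportional to $f(x,z)b(z)$, where $b>0$ does not depend on $x$. Each transition dominates $\kappa^{-2}b/\int b$. Doeblin's bound gives the claim.

v) By i), the densities $\bar\nu_p$ and $\eta_p$ are comparable to one, and $Q_{p,p+L}1\asymp\sigma_1(Q_{p,p+L})$. Hence $\tau_j\le C\sigma_j(Q_{p,p+L})/\sigma_1(Q_{p,p+L})$.

For $L\ge2$, approximate $Q_{p,p+L-1}$ by its rank-$k$ truncation and multiply by $Q_{p+L}$. This gives

$$
\sum_{j>k}\sigma_j(Q_{p,p+L})^2\le\sigma_{k+1}(Q_{p,p+L-1})^2\,\|Q_{p+L}\|_{\rm HS}^2 .
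$$

The Hilbert–Schmidt norm is at most $\kappa^2$, and i) compares the two leading singular values. For $L=1$, use the Hilbert–Schmidt bound directly. ∎

**Proof of Lemma 2.1.**

*The case $N<64k$.* This is the cube method [9]. While $w$ has more than $N$ atoms, choose a nonzero signed measure $z$ on them that annihilates $h_1,\dots,h_k$. Since $z(1)=0$, the line $w+tz$ leaves the simplex at some $t_-<0<t_+$. Move to one of these two points, with probabilities that make the move centred.

Each move removes an atom. At the end, Jensen's inequality gives $\mathbb E[w(h)^2]\le\mathbb Ew(h^2)=w_0(h^2)$.

*The case $N\ge64k$.* We use the edge walk of Lovett and Meka [16] in successive rounds, in the manner of kernel thinning [17].

Suppose $w$ has $m>N$ atoms. Let $x_1,\dots,x_l$ be the $l=\lceil m/2\rceil$ lightest. Their weights satisfy $w_i\le2/m$. Let $W\subset\mathbb R^l$ be defined by

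$$
\sum_iz_i=0,\qquad \sum_iw_ih_j(x_i)z_i=0\quad(j\le k).
$$

Its codimension is at most $2k\le l/16$.

Start $z_t$ at zero, and freeze each coordinate when it reaches $\pm1$. Between freezings, run standard Brownian motion in the directions of $W$ that leave the frozen coordinates fixed. Let $T$ be the first time at which at least $3l/4$ coordinates are frozen.

Before $T$ the motion has dimension at least $3l/16$, while $|z_t|^2\le l$. Thus $\mathbb ET\le16/3$, and $T\le11$ with probability at least $\frac12$. For every vector $a$ we have $\mathbb E\langle a,z_{T\wedge11}\rangle^2\le11|a|^2$.

Let $z$ have the law of $z_T$ given $T\le11$. This law is symmetric, and $\mathbb E\langle a,z\rangle^2\le22|a|^2$. Since $\sum_iz_i=0$, at least $l/4$ coordinates equal $-1$.

Replace $w_i$ by $w_i(1+z_i)$ for $i\le l$. This round is centred, preserves $w(h_1),\dots,w(h_k)$, and removes at least $m/8$ atoms. The conditional variance of the change in $w(h)$ is at most

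$$
22\sum_iw_i^2h(x_i)^2\le\frac{44}{m}\,w(h^2).
$$

Choose $I\ge0$ so that $w_0$ has at most $N(8/7)^{I+1}$ atoms. For $i=I,I-1,\dots,0$, perform one round if more than $N(8/7)^i$ atoms remain. At most $N$ atoms survive. The weights form a martingale, so

$$
\operatorname{Var}w(h)\le\frac{44}{N}\sum_{i\ge0}(7/8)^i\,w_0(h^2)=\frac{352}{N}\,w_0(h^2).\qquad ∎
$$

## Appendix B Proofs for Section 3.1

**Proof of Theorem 3.1.**

*Local error.* Fix $p$, put $q=p+L$, and condition on the steps before $\nu_p$ is drawn. Let $\Delta_p=\hat\pi_q-\eta_p$. By (4), $\Delta_p=(w-\bar\nu_p)P_p$, which has conditional mean zero. By (3) and Cauchy–Schwarz,

$$
4\|\Delta_p\|^2\le\int\Big(\frac{\hat\pi_q}{\eta_p}-1\Big)^2\eta_p=\sum_{j\ge2}w(h_j)^2 .
$$

For $j\ge2$, the variable $w_0(h_j)$ has mean zero and variance $\tau_j^2/M$. Step 2 leaves it unchanged if $j\le k$. Otherwise it adds variance at most $\vartheta\tau_j^2$. By Lemma A.1(v),

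$$
4\,\mathbb E\|\Delta_p\|^2\le M^{-1}\sum_{j>1}\tau_j^2+\vartheta\sum_{j>k}\tau_j^2\le C\epsilon_p^2. \tag{5}
$$

*Propagation.* We use the standard telescoping decomposition [2, Chapter 7]. Since $\Phi_{p,n}(\nu_p)=\Phi_{q,n}(\hat\pi_q)$ and $\Phi_{p-1,n}(\nu_{p-1})=\Phi_{q,n}(\eta_p)$,

$$
\hat\pi_n-\pi_n=\sum_{p=1}^{n-L}\big[\Phi_{p+L,n}(\hat\pi_{p+L})-\Phi_{p+L,n}(\eta_p)\big]. \tag{6}
$$

Fix a function $0\le\varphi\le1$ and define

$$
H=\frac{Q_{q,n}1}{\eta_p(Q_{q,n}1)},\qquad
\Psi(x)=H(x)\big[\Phi_{q,n}(\delta_x)(\varphi)-\Phi_{q,n}(\eta_p)(\varphi)\big].
$$

These functions are determined before $\nu_p$ is drawn. They satisfy $\kappa^{-2}\le H\le\kappa^2$, $\eta_p(H)=1$ and $\eta_p(\Psi)=0$. Lemma A.1(iv) gives $|\Psi|\le\kappa^2\rho^{n-q}$.

Applied to $\varphi$, the $p$-th term of (6) equals

$$
\frac{\Delta_p(\Psi)}{\hat\pi_q(H)}=\Delta_p(\Psi)-\frac{\Delta_p(\Psi)\,\Delta_p(H)}{\hat\pi_q(H)} .
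$$

The left side is at most $C\rho^{n-q}\|\Delta_p\|$ in modulus, uniformly in $\varphi$. Minkowski's inequality and (5) give the first bound.

On the right side, the first term has mean zero. The second is at most $C\rho^{n-q}\|\Delta_p\|^2$ in modulus. This gives the second bound. ∎

**Proof of Corollary 3.1.** We have $k+1>N/64$ and $\vartheta=352/N$. Lemma A.1(iii) gives

$$
\epsilon_p^2\le N^{-L}+\frac{352}{N}\Big(\frac{64\kappa^6}{N}\Big)^{L-1}.
$$

Sum the geometric series in Theorem 3.1 and enlarge $C$. ∎

**Proof of Proposition 3.1.** Choose $b$ with $2N\le2^b<4N$. Let $\mathsf X=\{0,1\}^b\times\{\pm1\}$ with the uniform measure, let $g\equiv1$, and let

$$
f\big((u,a),(u',a')\big)=1+\tfrac12aa'(-1)^{u\cdot u'} .
$$

Write a probability density as $\mathsf e(u)+a\,\mathsf o(u)$. One transition maps it to $1+\frac12a\,\widehat{\mathsf o}(u)$, where

$$
\widehat{\mathsf o}(u)=2^{-b}\sum_{u'}(-1)^{u\cdot u'}\mathsf o(u').
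$$

Applying this transform twice multiplies by $2^{-b}$. So for even $L$, after $L$ transitions the density is $1+a\,2^{-L}2^{-bL/2}\mathsf o(u)$.

For $\pi_1$ we have $|\mathsf o|\equiv\frac12$. For $\nu$, the function $\mathsf o$ vanishes on at least half of $\{0,1\}^b$. The total variation distance after $L$ steps is therefore at least $\frac18\,2^{-L}2^{-bL/2}\ge\frac18(16N)^{-L/2}$. ∎

**Proof of Corollary 3.2.** Choose $\gamma<\gamma'<\gamma''<\gamma_N$, and choose $K$ with $\rho^K<e^{-2\gamma'}$. The $\epsilon_p$ are bounded, so the terms with $n-L-p>KL$ contribute $\mathcal O(e^{-2\gamma'L})$ to either sum in Theorem 3.1.

Choose $\delta\in(0,\frac12)$ with $(1-2\delta)\gamma''>\gamma'$. For large $L$, each remaining interval $[p,p+L-1]$ contains an interval of length $\lfloor(1-2\delta)L\rfloor$ that starts at a multiple of $\lfloor\delta L\rfloor$. The number of these shorter intervals is bounded as $L\to\infty$.

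By stationarity and the definition of $\gamma_N$, with probability tending to one we have $r_N\le e^{-\gamma'L}$ on all of them. Lemma A.1(ii) transfers this bound, up to a constant, to every remaining $p$. Under each of the three conditions on $M$, it follows that $\epsilon_p\le Ce^{-\gamma'L}$ for those $p$ and large $L$. Theorem 3.1 completes the proof. ∎

## Appendix C Proofs for Section 3.2

**Proof of Theorem 3.2.** We treat probability measures as row vectors, and $|\cdot|$ is the Euclidean norm. Constants may depend on the model and on $\mathcal M$. Put

$$
\pi^-=\pi_pF,\qquad D_t=\operatorname{diag}(G_t),\qquad A=D_{p+1}FD_{p+2}\cdots FD_n .
$$

Then $\hat\pi_n=\mu A/\mu A\mathbf 1$ and $\pi_n=\pi^-A/\pi^-A\mathbf 1$. The row sums of $A$ are all comparable to $\sigma_1(A)$. The matrices $F$ and $D_t$ and their inverses are uniformly bounded, so $\sigma_{j+1}(A)/\sigma_1(A)\asymp r_j(p,n)$.

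Throughout we condition on the hidden path. The $G_t$ are then independent, with uniformly bounded densities.

We also use the following fact. If $G$ has a bounded density on the simplex and $\xi$ is independent and uniform on $[1,2]$, then $\xi G$ has a bounded density on $[0,2]^s$.

*Part i).* For probability vectors $u,v$ we have $|u\wedge v|\asymp\|u-v\|$. Indeed $u\wedge v=u\wedge(v-u)$, and contracting with $\mathbf 1$ recovers $v-u$. With $a=\pi^-\wedge\mu$, it follows that

$$
e(\mu)\asymp\frac{|a\,(\wedge^2A)|}{\sigma_1(A)^2},\qquad |a|\asymp\|\mu-\pi^-\| . \tag{7}
$$

The operator norm of $\wedge^2A$ is $\sigma_1(A)\sigma_2(A)$, which gives the upper bound.

For the lower bound, write $A=D_{p+1}FD_{p+2}A'$, so that $\sigma_j(A')\asymp\sigma_j(A)$. Let $\omega$ be a unit leading left singular vector of $\wedge^2A'$. Then (7) gives $e(\mu)\ge c\,r_1(p,n)\,|\mathcal P(G_{p+1},G_{p+2})|$, where

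$$
\mathcal P(G,G')=\sum_{i<j}\sum_{k<l}a_{ij}\,(\wedge^2F)_{ij,kl}\,\omega_{kl}\;G_iG_jG'_kG'_l .
$$

Condition on the rule's randomness and on all observations except $Y_{p+1}$ and $Y_{p+2}$. This fixes $\omega$. Because $\mu$ is blind, it also fixes $a$.

The monomials in $\mathcal P$ are distinct, and no entry of $\wedge^2F$ vanishes. So some coefficient has modulus at least $c|a|$.

We use the Carbery–Wright inequality [18]. On a fixed cube, a nonzero polynomial $\mathcal P$ of degree at most four satisfies

$$
\operatorname{Leb}\{|\mathcal P|\le t\|\mathcal P\|_{L^2}\}\le Ct^{1/4}.
$$

By equivalence of norms, $\|\mathcal P\|_{L^2}\ge c|a|$ on $[0,2]^{2s}$. Multiply $G_{p+1}$ and $G_{p+2}$ by independent uniform variables on $[1,2]$. The resulting pair has a bounded density on this cube, and $\mathcal P$ changes by a factor between $1$ and $16$.

Hence $|\mathcal P(G_{p+1},G_{p+2})|<t|a|$ has conditional probability at most $Ct^{1/4}$. Together with (7), this proves i).

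*Part ii).* Condition on all observations except $Y_p$. This fixes $A$ and the predictor $\pi_{p-1}F$, whose entries are bounded below.

The vector $\pi^-$ is obtained by multiplying this predictor entrywise by $G_p$, normalising, and applying $F$. That map is uniformly bi-Lipschitz on the simplex. So $\pi^-$ has a bounded conditional density.

For $t\le1$, the set $\mathcal M$ is covered by $\mathcal O(t^{-(N-1)})$ balls of radius $t$. The simplex has dimension $s-1\ge N$, so the $t$-neighbourhood of $\mathcal M$ has volume $\mathcal O(t)$. This proves the second inequality.

For the first, let $\Pi$ be the orthogonal projection onto the leading $N+1$ left singular vectors of $A$. Put $b=\pi^-A\mathbf 1/\mu A\mathbf 1$, which is at most a constant $b_0$. Then

$$
e(\mu)\asymp\frac{|(b\mu-\pi^-)A|}{\sigma_1(A)}\ge c\,r_N(p,n)\,|(b\mu-\pi^-)\Pi| .
$$

Let $\xi$ be independent and uniform on $[1,2]$. On the event in question, $\xi\pi^-\Pi$ lies within $Ct$ of

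$$
\{b\mu\Pi:\ 0\le b\le2b_0,\ \mu\in\mathcal M\}.
$$

This set is a finite union of Lipschitz images of $N$-dimensional cubes, inside a space of dimension $N+1$. For $t\le1$, its $Ct$-neighbourhood has volume $\mathcal O(t)$.

The vector $\xi\pi^-$ has bounded density and bounded support. So its projection has a density that is bounded uniformly in $\Pi$. The probability is therefore $\mathcal O(t)$. ∎

**Proof of Corollary 3.3.** By stationarity, $-L^{-1}\log r_j(n-L,n)\to\gamma_j$ in probability. Statement 1 follows from Theorem 3.2(ii). Statement 2 follows from statement 1, Corollary 3.2 and Markov's inequality.

For statement 3, the second inequality in Theorem 3.2(ii) gives $L^{-1}\log\|\mu_p-\pi_pf\|\to0$ in probability. Now apply both bounds of Theorem 3.2(i). ∎

## Appendix D Proof of Theorem 3.3

The next lemma uses the exponential weighting of Combes and Thomas [19]. Its threshold for $\theta$ is the classical decay rate for inverses of band matrices [20].

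**Lemma D.1.** *Let $U\in C^2((\mathbb R^d)^l)$ have a block tridiagonal Hessian with spectrum in $[\alpha,\beta]$. Let $\zeta:\mathbb R^d\to\mathbb R$ be $b$-Lipschitz. The $i$-th block marginals of the laws proportional to $e^{-U(x)}$ and $e^{-U(x)-\zeta(x_j)}$ are within $W_2$-distance $b\,\theta^{|i-j|}/\alpha_\theta$.*

*Proof.* Put $c=(\theta+\theta^{-1})/2$. The condition on $\theta$ says that $c(\beta-\alpha)<\beta+\alpha$, which is $\alpha_\theta>0$.

Run stationary Langevin diffusions for the two laws with the same Brownian motion. Their difference satisfies $\dot\Delta=-H_t\Delta+u_t$. Here $H_t$ is an average of Hessians of $U$, and $u_t$ is supported on block $j$ with $|u_t|\le b$.

Split $H_t=H^{\rm d}+H^{\rm o}$ into its diagonal and off-diagonal blocks. Alternating the signs of the blocks shows that $H^{\rm d}-H^{\rm o}$ also has spectrum in $[\alpha,\beta]$.

Let $\Theta$ multiply block $i$ by $\theta^{-|i-j|}$. The symmetric part of $\Theta H_t\Theta^{-1}$ is

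$$
H^{\rm d}+cH^{\rm o}=\frac{c+1}{2}(H^{\rm d}+H^{\rm o})-\frac{c-1}{2}(H^{\rm d}-H^{\rm o})\succeq\alpha_\theta I .
$$

Since $\Theta u_t=u_t$, we obtain $|\Theta\Delta_t|\le e^{-\alpha_\theta t}|\Theta\Delta_0|+b/\alpha_\theta$. Both laws have finite second moments. Take $L^2$ norms and let $t\to\infty$. ∎

Write $\nu_p=\delta_{\tilde X_p}$. Let $T_p^q(x,\cdot)$ be the law of $X_p$ given $X_{p-1}=x$ and $y_{p:q}$. The algorithm draws $\tilde X_p$ from $T_p^{p+L}(\tilde X_{p-1},\cdot)$.

Fix $n$, and put $K_p(x,\cdot)=\Phi_{p,n}(\delta_x)$ and $a_p=\mathbb EK_p(\tilde X_p,\cdot)$. Then $a_0=\pi_n$ and $a_{n-L}=\mathbb E\hat\pi_n$. For $1\le p\le n-L$,

$$
a_p=\mathbb E\big[T_p^{p+L}K_p(\tilde X_{p-1},\cdot)\big],\qquad
a_{p-1}=\mathbb E\big[T_p^{n}K_p(\tilde X_{p-1},\cdot)\big]. \tag{8}
$$

These coincide when $p=n-L$. For smaller $p$ we apply Lemma D.1 twice.

*The error made by freezing.* Conditioning also on $y_{p+L+1:n}$ adds $-\log Q_{p+L,n}1(x_{p+L})$ to the energy of $x_{p:p+L}$. By (A4) this function is $B\sqrt d$-Lipschitz. Hence

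$$
W_2\big(T_p^{p+L}(x,\cdot),T_p^n(x,\cdot)\big)\le B\sqrt d\,\theta^L/\alpha_\theta .
$$

*Its propagation.* The matrix $\nabla_x\nabla_z\log f$ is, up to sign, a block of a Hessian in (A4), so its norm is at most $\beta$. Changing $x_p$ from $x$ to $x'$ therefore adds a $\beta|x-x'|$-Lipschitz function of $x_{p+1}$ to the energy of $x_{p+1:n}$. Hence

$$
W_2\big(K_p(x,\cdot),K_p(x',\cdot)\big)\le\beta\,\theta^{\,n-p-1}|x-x'|/\alpha_\theta .
$$

Composing the two couplings in (8) gives

$$
W_2(a_p,a_{p-1})\le\beta B\sqrt d\;\theta^{L+n-p-1}/\alpha_\theta^2 .
$$

Summing over $1\le p\le n-L-1$ proves the theorem. ∎

## References

1. H. Ruzayqat, A. Er-Raiy, A. Beskos, D. Crisan, A. Jasra and N. Kantas. A lagged particle filter for stable filtering of certain high-dimensional state-space models. arXiv:2110.00884, 2021.
2. P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
3. J. Olsson, O. Cappé, R. Douc and E. Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. *Bernoulli* 14, 2008.
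4. R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.* 35, 1997.
5. A. Doucet, M. Briers and S. Sénécal. Efficient block sampling strategies for sequential Monte Carlo methods. *J. Comput. Graph. Statist.* 15, 2006.
6. M. Lin, R. Chen and J. S. Liu. Lookahead strategies for sequential Monte Carlo. *Statist. Sci.* 28, 2013.
7. N. Whiteley and A. Lee. Twisted particle filters. *Ann. Statist.* 42, 2014.
8. C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22, 2012.
9. J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.
10. S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
11. N. Polson, J. Stroud and P. Müller. Practical filtering with sequential parameter learning. *J. R. Stat. Soc. B* 70, 2008.
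12. J. N. Corcoran and D. Jennings. Particle filtering and smoothing using windowed rejection sampling. arXiv:1407.4414, 2014.
13. D. Ruelle. Characteristic exponents and invariant manifolds in Hilbert space. *Ann. of Math.* 115, 1982.
14. N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.* 135, 2021.
15. B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.
16. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
17. R. Dwivedi and L. Mackey. Kernel thinning. *J. Mach. Learn. Res.* 25, 2024.
18. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
19. J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
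20. S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
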